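# Approximate Coalition Structure Generation over Graphs: A Classification by Forbidden Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an optimal coalition structure over a graph can be approximated in polynomial time when the valuation function is *independent of disconnected members* (IDM). For non-negative IDM functions, we classify every graph class defined by a finite, non-empty family of forbidden subgraphs. Assuming P ≠ NP, a constant factor approximation exists if and only if some forbidden graph has no 2-connected subgraph with more than four vertices. In particular, one exists over $K_4$–free graphs, but not over $K_5$–free graphs. For *edge sum* functions with weights of either sign, the criterion is that some forbidden graph is a forest. In both cases, such a class admits a polynomial time approximation scheme only if it has bounded treewidth. For monotone IDM functions over graphs of clique number at most $\omega$, the grand coalition is within a factor $\omega^2$ of optimal. We show that, for every large fixed $\omega$, approximation within some factor $\Omega(\omega^2/\log^3\omega)$ is NP–hard. Finally, we give polynomial time approximation schemes for non-negative IDM functions and for edge sum functions over graphs that exclude a fixed minor.

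## 1. Introduction

In *coalition structure generation* (CSG), every subset $C$ of a set $N$ of agents has a value $v(C)$, and the agents must be partitioned into coalitions of the greatest total value. The problem models team formation in multi-agent systems, as well as many clustering tasks. When $v$ is an arbitrary non-negative function, exponentially many values must be inspected before any guarantee on the quality of a solution can be given (Sandholm, Larson, Andersson, Shehory, & Tohmé, 1999).

Agents, however, usually interact through a network. Voice, Polukarov and Jennings (2012) expressed this by a single condition, the independence of disconnected members (IDM): non-adjacent agents do not affect each other's marginal contributions. They solved the resulting problem over graphs of bounded treewidth, and showed that it is NP–hard over planar graphs. As the main direction for further work, they proposed to determine its approximability over graph classes. They asked, in particular, whether the constant factor algorithms known for sums of edge weights (Bachrach, Kohli, Kolmogorov, & Zadimoghaddam, 2013) extend to IDM functions.

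In this paper we determine when a constant factor, and when an approximation scheme, is attainable over a class defined by finitely many forbidden subgraphs. We do so for non-negative, monotone and edge sum functions. Some restriction of this kind is necessary, since with arbitrary signs approximation is as hard as exact solution. For non-negative functions the answer does not depend on sparsity. The $K_4$–free graphs may have quadratically many edges and unbounded chromatic number, and yet they admit a constant factor. Graphs that look locally like copies of $K_4$ glued in a tree do not, unless P = NP.

Section 2 gives the model and states the results. Section 3 relates the problem to maximising a non-negative polynomial and treats the cubic case. Section 4 presents our main technique, which uses a forbidden subgraph to reduce polynomials of higher degree to cubics. Section 5 applies it to graphs with separator theorems, and Section 6 proves the hardness results. Related work is discussed in Section 7, and Section 8 concludes.

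## 2. Approximate Coalition Structure Generation over Graphs

We first fix the notation and the model, and then list our contributions.

### 2.1 Graph–Theoretic Definitions and Notation

Graphs are finite and simple, and $[m]=\{1,\dots,m\}$. A *clique* is a possibly empty set of pairwise adjacent nodes. The *clique number* is the largest size of a clique.

A graph is *$H$–free* if it has no subgraph, induced or not, isomorphic to $H$. For a family $\mathcal H$ of non-empty graphs, it is *$\mathcal H$–free* if it is $H$–free for all $H\in\mathcal H$.

A graph is *2-connected* if it has at least three vertices and stays connected after the removal of any one of them. The *blocks* of a graph are its maximal 2-connected subgraphs, its bridges and its isolated vertices. Let $\beta(H)$ be the largest number of vertices in a block of $H$, and put
$$\beta(\mathcal H)=\min_{H\in\mathcal H}\beta(H).$$
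Thus $\beta(H)\le2$ exactly when $H$ is a forest.

Let $\mathcal S$ be the class of forests of maximum degree at most three that have at most one vertex of degree three in each component. For finite $\mathcal H$, the $\mathcal H$–free graphs have bounded treewidth if and only if $\mathcal H$ contains a member of $\mathcal S$. This is a consequence of the work of Robertson and Seymour (see Johnson et al., 2022).

### 2.2 Model

Let $G=(N,E)$ have $n$ nodes. A valuation function is a map $v:\mathcal P(N)\to\mathbb Q$ with $v(\emptyset)=0$. The following definition is due to Voice et al. (2012).

**Definition 1** *The function $v$ is* IDM *over $G$ if, for all distinct non-adjacent $i,j$ and all $C\subseteq N\setminus\{i,j\}$,*
$$v(C\cup\{i,j\})-v(C\cup\{j\})=v(C\cup\{i\})-v(C).$$
*The* graph coalition structure generation *(GCSG) problem is to maximise $v(\mathcal C)=\sum_{C\in\mathcal C}v(C)$ over the partitions, or* coalition structures*, $\mathcal C$ of $N$.*

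We write $\mathrm{OPT}(v)$ for the maximum. The problem splits over the components of $G$, so it makes no difference whether $G$ is required to be connected.

Every valuation function has a unique expansion $v(C)=\sum_{\emptyset\ne T\subseteq C}c_T$. The sets with $c_T\neq0$ are its *terms*, and its *degree* is the largest size of a term. The two sides in Definition 1 differ by $\sum_{T\subseteq C}c_{T\cup\{i,j\}}$. By induction on $|C|$, it follows that *$v$ is IDM if and only if all its terms are cliques*.

We take the coefficients of the terms as the input. All our graph classes have bounded clique number, so the coefficients can also be found with polynomially many evaluations of $v$. We put $W(v)=\sum_T|c_T|$, and write $\|f\|$ for the largest absolute value of a function $f$.

**Definition 2** *An IDM function $v$ is* non-negative *if $v(C)\ge0$ for all $C$. It is* monotone *if $v(C)\le v(C')$ whenever $C\subseteq C'$. It is an* edge sum *function if all its terms are edges.*

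In all three cases the coefficients may have either sign. Non-negativity is the standard assumption in approximate CSG, and it holds for the correlation function of Voice et al. (2012).

An *$\alpha$-approximation* is a polynomial time algorithm that returns a structure of value at least $\mathrm{OPT}(v)/\alpha$. A *polynomial time approximation scheme* (PTAS) provides one for every $\alpha>1$.

Unrestricted IDM functions cannot be usefully approximated. If $v$ is integer valued, subtracting $B-\frac12$ from one singleton coefficient makes the optimum positive exactly when $\mathrm{OPT}(v)$ is at least the integer $B$. Any multiplicative guarantee would therefore solve the exact decision problem.

### 2.3 Our Main Results

Our main result is the following classification.

**Theorem 1** *Let $\mathcal H$ be a finite non-empty family of graphs. If it contains a member of $\mathcal S$, the GCSG problem over $\mathcal H$–free graphs is solvable in polynomial time. Otherwise, assuming* P ≠ NP*, the problem has no PTAS for any of the three kinds of function in Definition 2, and it has a constant factor approximation*

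*(a) for edge sum functions, if and only if $\beta(\mathcal H)\le2$;*

*(b) for non-negative IDM functions, if and only if $\beta(\mathcal H)\le4$;*

*(c) for monotone IDM functions, always.*

The polynomial time case follows from the treewidth algorithm of Voice et al. (2012). The central part is (b), which has this special case.

**Corollary 1** *Assuming* P ≠ NP*, the GCSG problem with non-negative IDM functions has a constant factor approximation over $K_k$–free graphs if and only if $k\le4$.*

Beyond the threshold, even an almost polynomial factor is unlikely to be attainable.

**Theorem 2** *Let $\mathcal H$ be finite with $\beta(\mathcal H)\ge5$. For non-negative IDM functions over $\mathcal H$–free graphs, approximation within any constant is NP–hard. Moreover, for every $\varepsilon>0$, there is no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has randomised quasi-polynomial time algorithms.*

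For monotone functions we find the best factor up to logarithmic terms. In the worst case, no efficient algorithm does much better than placing all the agents together.

**Theorem 3** *For monotone IDM functions over graphs of clique number at most $\omega$, the structure $\{N\}$ is within a factor $\omega^2$ of optimal. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $\omega$, approximation within $c\,\omega^2/\log^3\omega$ is NP–hard.*

Excluding a minor has a much stronger effect than excluding a subgraph.

**Theorem 4** *Let $v$ be a non-negative IDM function or an edge sum function, and let $0<\varepsilon\le1/2$. Over graphs that exclude a fixed minor, a structure of value at least $(1-\varepsilon)\mathrm{OPT}(v)$ can be found in time $(1/\varepsilon)^{O(1/\varepsilon)}n^{O(1)}$. Over any fixed class that is closed under subgraphs and has balanced separators of size $O(n^c)$, where $c<1$, it can be found in quasi-polynomial time for fixed $\varepsilon$.*

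All our algorithms are deterministic. The constant in Theorem 1(b) is moderate for $K_4$–free graphs, but our bound on it grows very quickly with the size of the forbidden graph.

## 3. General Graphs

The results of this section depend on $G$ only through the degree of $v$. We first show that one good coalition is almost as valuable as a good coalition structure. The argument is the symmetrisation method of Nisan and Szegedy (1994).

**Lemma 1** *If a valuation function $v$ has degree at most $d$ and its values lie in an interval of length $L$, then $|v(\mathcal C)|\le d^2L$ for every structure $\mathcal C$. In particular, if $v$ is non-negative, then*
$$\|v\|\le\mathrm{OPT}(v)\le d^2\|v\|.$$

**Proof :** Select each coalition of $\mathcal C$ independently with probability $s$, and let $p(s)$ be the expected value of the union of the selected coalitions. Then $p(s)=\sum_Tc_Ts^{m(T)}$, where $m(T)$ is the number of coalitions that meet $T$. So $p$ has degree at most $d$, and $p'(0)=v(\mathcal C)$.

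A. A. Markov's inequality states that a polynomial of degree at most $d$ that maps $[0,1]$ into an interval of length $L$ satisfies $|p'|\le d^2L$ on $[0,1]$. This proves the first claim. If $v$ is non-negative, then also $\mathrm{OPT}(v)\ge v(C)+v(N\setminus C)\ge v(C)$ for every $C$. □

For monotone $v$ we have $\|v\|=v(N)$. Hence Lemma 1 proves the first statement of Theorem 3, and with it Theorem 1(c).

For non-negative $v$, it remains to find a coalition of value comparable to $\|v\|$. Encode $C$ by $x\in\{\pm1\}^N$, where $x_i=-1$ exactly when $i\in C$. Then $v$ becomes a multilinear polynomial
$$f(x)=\sum_Q\hat f(Q)\chi_Q(x),\qquad\chi_Q(x)=\prod_{i\in Q}x_i,\tag{1}$$
in which $Q$ ranges over the cliques of $G$.

We use the algorithmic Grothendieck inequality of Alon and Naor (2006). For an absolute constant $\rho>0$, they give a deterministic polynomial time algorithm that takes a matrix $A$ and finds sign vectors $y',y''$ for which $y'^{\top}Ay''$ is at least $\rho$ times its maximum over all pairs of sign vectors.

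**Lemma 2** *Let $\kappa=2+2/\rho$. Given a multilinear polynomial $g$ of degree at most three that is non-negative on $\{\pm1\}^I$, one can find in polynomial time a point $y\in\{\pm1\}^I$ with $g(y)\ge\|g\|/\kappa$.*

**Proof :** Let $e(y)=(g(y)+g(-y))/2$. The monomials of odd degree cancel, so $e(y)=e(0)+y^\top Ay$ for a symmetric matrix $A$ with zero diagonal. Since $g\ge0$, we have $\|g\|\le2\|e\|$. By multilinearity, $e\ge0$ throughout $[-1,1]^I$.

Compute $y',y''$ as above, and put $u^\pm=(y'\pm y'')/2$. Then
$$e(u^+)\ge e(u^+)-e(u^-)=y'^\top Ay''\ge\rho\,(\|e\|-e(0)).$$
Thus $\|g\|\le2e(0)+2e(u^+)/\rho$, and one of $g(0)$, $g(u^+)$, $g(-u^+)$ is at least $\|g\|/\kappa$. As $g$ is affine in each coordinate, we can move the coordinates of that point to $\pm1$, one at a time, without decreasing $g$. □

Lemmas 1 and 2 give a $9\kappa$-approximation for non-negative IDM functions over $K_4$–free graphs.

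## 4. Degree Reduction

We now forbid an arbitrary graph $H$ with $\beta(H)\le4$. The graph $G$ may have cliques with $|V(H)|-1$ nodes, so Lemma 2 does not apply to (1) directly. We shall change variables and average, so that the polynomial becomes cubic, stays non-negative, and keeps a constant fraction of its maximum. We start with the structure that makes this possible.

**Definition 3** *For integers $r,t\ge1$, an* $(r,t)$-skeleton *of $G$ is an acyclic digraph on $N$, with out-degrees at most $t$, such that every clique of $G$ with $r+1$ nodes contains both ends of some arc.*

**Lemma 3** *Fix $r\ge1$ and a graph $H$ with $t$ vertices and $\beta(H)\le r+1$. Every $H$–free graph has an $(r,t)$-skeleton, which can be found in polynomial time.*

**Proof :** We claim that every non-empty $H$–free graph has a node $i$, and a set $Z$ of at most $t$ other nodes, such that $Z$ meets every $(r+1)$-clique containing $i$.

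Suppose not. Then the graph has more than $t$ nodes, since otherwise $Z$ could consist of all nodes but $i$. Order the blocks of $H$ so that each shares at most one vertex with the union of its predecessors, and embed them in this order. For the next block, let $i$ be the image of the shared vertex, or an unused node if no vertex is shared. Let $Z$ be the set of used nodes other than $i$. Some $(r+1)$-clique contains $i$ and avoids $Z$, and the block fits in this clique. In this way we embed all of $H$, a contradiction.

Find such $i$ and $Z$ by exhaustive search, draw an arc from $i$ to each member of $Z$, delete $i$, and repeat. The resulting digraph is acyclic. Every $(r+1)$-clique contains an arc leaving the first of its nodes to be deleted. □

Next we describe the changes of variables.

**Definition 4** *A* substitution *consists of a set $I\subseteq N$ and sets $A_i\subseteq N\setminus I$ for $i\in I$. A set $Q\subseteq N$* survives *the substitution if $Q\setminus I$ is the symmetric difference of the sets $A_i$ with $i\in Q\cap I$.*

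For $y\in\{\pm1\}^I$ and $z\in\{\pm1\}^{N\setminus I}$, define $x=x(y,z)$ by
$$x_i=y_i\,\chi_{A_i}(z)\quad(i\in I),\qquad x_i=z_i\quad(i\notin I).$$
This is a bijection onto $\{\pm1\}^N$. The monomial $\chi_Q(x)$ becomes $\chi_{Q\cap I}(y)$ times a monomial in $z$, and the latter is constant exactly when $Q$ survives. So, for any function $f$ on the cube, averaging over $z$ gives
$$g(y):=\mathbb E_z\,f(x(y,z))=\sum_{Q\text{ survives}}\hat f(Q)\,\chi_{Q\cap I}(y).\tag{2}$$
We call $g$ the *reduced polynomial*. It satisfies $\|g\|\le\|f\|$, and it is non-negative if $f$ is.

**Lemma 4** *For fixed $r,t$ there is an integer $\Lambda$ with the following property. From an $(r,t)$-skeleton of $G$ one can compute, in polynomial time, a list of substitutions such that, for every clique $Q$,*

*(i) $|Q\cap I|\le r$ for every substitution in the list;*

*(ii) the fraction $p_Q$ of the list that $Q$ survives belongs to $\{1/\Lambda,2/\Lambda,\dots,1\}$.*

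**Proof :** The skeleton has a proper colouring with $t+1$ colours, and a clique has at most $r$ nodes of each colour. So cliques have at most $\omega=r(t+1)$ nodes. Let $R(i)$ be the set of nodes reachable from $i$ along at most $\omega$ arcs, including $i$ itself. Then $|R(i)|\le b:=(t+1)^\omega$.

Toss a fair coin for each node, and one for each pair $(i,j)$ with $j\in R(i)$. Mark the nodes and pairs whose coins show heads. Let $I$ be the set of marked nodes that have no marked out-neighbour, and let
$$A_i=\{j\in R(i)\setminus I:(i,j)\text{ is marked}\}.$$
No arc has both ends in $I$, which gives (i).

Whether a clique $Q$ survives depends only on the pairs $(i,j)$ with $i\in Q$, and on which nodes of $\bigcup_{i\in Q}R(i)$ lie in $I$. It is therefore determined by a fixed set of at most $\ell=\omega b(t+2)$ coins. Its probability is a multiple of $1/\Lambda$, where $\Lambda=2^\ell$.

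This probability is positive. Let $S$ be the set of nodes of $Q$ that receive no arc from $Q$. If the marked nodes are exactly those of $S$, then $I=S$. Following arcs backwards within $Q$ shows that each node of $Q\setminus S$ lies in $R(i)$ for some $i\in S$. So the pairs can be marked in such a way that the sets $A_i$, $i\in S$, are disjoint with union $Q\setminus S$. Then $Q$ survives.

Finally, these probabilities do not change if the coins are only $\ell$-wise independent. Such coins can be generated from an explicit uniform sample space of polynomial size (Alon, Babai, & Itai, 1986). We list one substitution for each of its points. □

The coefficients of $f$ have mixed signs, and their absolute sum may be far larger than $\|f\|$. A lower bound on $p_Q$ therefore does not suffice. The next proof also uses the fact that $p_Q$ takes only boundedly many values.

**Lemma 5** *Let $f$ be of the form (1). Some substitution in the list of Lemma 4 has a reduced polynomial $g$ with $\|g\|\ge4^{-\Lambda}\|f\|$. Moreover, if $r=1$, then $\sum_Q|\hat f(Q)|\le\Lambda\|f\|$.*

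**Proof :** For a substitution, let $P$ be the linear operator that keeps the surviving monomials of a function on the cube and deletes the others. By (2), $(Pf)(x(y,z))=g(y)$, so $\|Pf\|=\|g\|$. Since (2) holds for every function, $P$ never increases the norm. Neither does the average $\bar P$ of these operators over the list.

We have $\bar P\chi_Q=p_Q\chi_Q$ for every clique $Q$. Consider the polynomial
$$\psi(s)=\prod_{j=1}^{\Lambda}\Big(1-\frac{\Lambda s}{j}\Big)=1-\sum_{j=1}^\Lambda a_js^j.$$
It vanishes at every $p_Q$. Hence $\psi(\bar P)f=0$, that is, $f=\sum_{j\ge1}a_j\bar P^jf$. Also,
$$\sum_j|a_j|\le\prod_{j=1}^\Lambda\Big(1+\frac\Lambda j\Big)=\binom{2\Lambda}{\Lambda}\le4^\Lambda.$$
Therefore $\|f\|\le4^\Lambda\|\bar Pf\|\le4^\Lambda\max_P\|Pf\|$, which is the first claim.

If $r=1$, then each $g$ is affine. A surviving set $Q$ is determined by $Q\cap I$, so
$$\sum_{Q\text{ survives}}|\hat f(Q)|=\|g\|\le\|f\|.$$
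Averaging over the list and using $p_Q\ge1/\Lambda$ gives the second claim. □

We can now give the algorithm for Theorem 1(b).

---

**Algorithm 1** Approximate coalition structure generation over $H$–free graphs, where $H$ has $t$ vertices and $\beta(H)\le4$.

---

1: INPUT: an $H$–free graph $G=(N,E)$; a non-negative IDM function $v$
2: OUTPUT: a coalition structure over $N$
3: compute the polynomial $f$ in (1) and a $(3,t)$-skeleton of $G$
4: **for** all substitutions in the list of Lemma 4
5: &emsp; compute the reduced polynomial $g$ by (2)
6: &emsp; find $y$ with $g(y)\ge\|g\|/\kappa$
7: &emsp; find $z$ with $f(x(y,z))\ge g(y)$, and record the coalition encoded by $x(y,z)$
8: **end for**
9: output the non-empty sets among $C$ and $N\setminus C$, where $C$ is the most valuable recorded coalition

---

**Lemma 6** *For fixed $H$, Algorithm 1 is a $t^2\kappa4^\Lambda$-approximation.*

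**Proof :** Each $g$ is non-negative, and has degree at most three by Lemma 4(i). So Lemma 2 performs step 6. For fixed $y$, the function $f(x(y,z))$ is an explicit multilinear polynomial in $z$ with mean $g(y)$. So the method of conditional expectations performs step 7.

By Lemma 5, the best recorded coalition has value at least $\|v\|/(\kappa4^\Lambda)$, and its complement has non-negative value. As $G$ is $K_t$–free, Lemma 1 gives $\mathrm{OPT}(v)\le t^2\|v\|$. □

## 5. Separator Theorems

In this section we use the case $r=1$ to obtain approximation schemes. Let $W^+(v)$ be the sum of the positive coefficients of $v$.

**Lemma 7** *Fix $t$, and let $G$ be given with a $(1,t)$-skeleton. If $v$ is a non-negative IDM function or an edge sum function, then $W^+(v)\le\Lambda'\,\mathrm{OPT}(v)$, where $\Lambda'$ depends only on $t$. In the edge sum case, a structure of value at least $W^+(v)/(t(t+1))$ can be found in polynomial time.*

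**Proof :** Let $v$ be non-negative. In terms of the indicator vector $z$ of a coalition, $\chi_Q=\prod_{i\in Q}(1-2z_i)$. The coefficients of this product have absolute sum $3^{|Q|}\le3^{t+1}$. By Lemmas 5 and 1,
$$W(v)\le3^{t+1}\Lambda\|v\|\le3^{t+1}\Lambda\,\mathrm{OPT}(v).$$

For edge sums we cover the positive edges by stars, as Bachrach et al. (2013) do. Every edge of $G$ is an arc of the skeleton. Colour the skeleton properly with $t+1$ colours, and number the arcs leaving each node. Fix a colour $a$ and an index $j\in[t]$. Let each node of colour $a$ whose $j$th arc is a positive edge join the head of that arc. The resulting coalitions are stars with pairwise non-adjacent leaves, so they contain no negative edges. Every positive edge is collected by one of these $t(t+1)$ structures. □

Since $\mathrm{OPT}(v)\le W^+(v)$, Lemmas 3 and 7 give the algorithm for Theorem 1(a). They also allow us to apply the deletion method of Baker (1994).

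**Proof of Theorem 4 :** Graphs that exclude a fixed minor have separators of size $O(\sqrt n)$ (Alon, Seymour, & Thomas, 1990). A subgraph-closed class with separators of size $O(n^c)$, $c<1$, has bounded average degree (Dvořák & Norin, 2016). So in both cases, repeatedly removing a node of minimum degree yields a $(1,t)$-skeleton with constant $t$.

Let $k=\lceil(t+1)\Lambda'/\varepsilon\rceil$, and suppose that $X_1,\dots,X_m$ are sets of nodes, with each node in at most $m/k$ of them. For each $j$, solve the problem exactly over $G-X_j$, and add the nodes of $X_j$ as singletons.

Turning the nodes of $X_j$ into singletons in an optimal structure loses at most the positive coefficients of the terms that meet $X_j$. Each term has at most $t+1$ nodes. So the average loss is at most $(t+1)W^+(v)/k\le\varepsilon\,\mathrm{OPT}(v)$, and the best of our $m$ structures is as required.

For a fixed excluded minor, one can partition $N$ in polynomial time into $k+1$ sets $X_j$ such that each $G-X_j$ has treewidth $O(k)$ (Demaine, Hajiaghayi, & Kawarabayashi, 2005). Tree decompositions of width $O(k)$ can then be found in time $2^{O(k)}n^2$ (Robertson & Seymour, 1995).

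For separators of size $O(n^c)$, suitable sets $X_j$ can be found in polynomial time, together with tree decompositions of the graphs $G-X_j$ of width $(k\log n)^{O(1)}$ (Dvořák, 2018; see Theorem 1 of Dvořák & Lahiri, 2021).

Given a decomposition of width $w$, the algorithm of Voice et al. (2012) solves the problem in time $w^{O(w)}n^{O(1)}$. Both time bounds follow. □

## 6. Hardness of Approximation

We now prove the negative results. Our plan is to construct hard functions of low degree, and then to move them onto the required graphs. The second step is done by the next two lemmas, which are proved in the Appendix.

**Lemma 8** *Fix $h\ge3$. Let $v$ be a non-negative or edge sum function of degree $d\le4$, with each node in at most $\Delta$ terms, and let $0<\eta<1$. There is an IDM function $v'$ of the same kind, over a graph $G'$ with at most $n(2\Delta/\eta)^{O(h)}$ nodes, such that*

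*(i) $|\mathrm{OPT}(v')-\mathrm{OPT}(v)|\le8\eta W(v)$;*

*(ii) every 2-connected subgraph of $G'$ with at most $h$ nodes has at most $d$ nodes.*

*It can be constructed, with probability at least $4/5$, in time polynomial in $\Delta/\eta$ and the size of $v$. For fixed $\Delta$ and $\eta$ the construction is deterministic.*

**Lemma 9** *Fix $d\ge2$ and $\eta>0$. From a monotone function $v$ of degree at most $d$, one can construct in polynomial time a monotone IDM function $v'$, over a graph of clique number at most $4d+1$, such that $|\mathrm{OPT}(v')-\mathrm{OPT}(v)|\le\eta W(v)$.*

Two of our reductions start from *label cover*. An instance consists of a bipartite graph, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=pq$, where $p$ is on the left. A labelling $\sigma$ satisfies $e$ if $\pi_e(\sigma(p))=\sigma(q)$. The largest fraction of edges that can be satisfied is denoted by $\mathrm{val}$.

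We use the following theorem (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998; Feige, 1998). There is $\gamma>0$ such that, for every integer $u\ge1$, a 3-SAT formula of size $s$ can be converted in time $s^{O(u)}$ into an instance with $2^{O(u)}$ labels and maximum degree $2^{O(u)}$. If the formula is satisfiable then $\mathrm{val}=1$, and otherwise $\mathrm{val}\le2^{-\gamma u}$.

Suppose that the numbers $\theta_p(a)\ge0$ satisfy $\sum_a\theta_p(a)\le1$ at every vertex $p$. Choosing labels independently at random shows that
$$\mathbb E_{e=pq}\sum_{a\in\Sigma}\theta_p(a)\,\theta_q(\pi_e(a))\le\mathrm{val}.\tag{3}$$

### 6.1 Non-Negative Functions

Degree four is enough to express the left side of (3) as a non-negative valuation function.

**Proof of Theorem 2 :** Take a label cover instance as above, and put $\delta=2^{-\gamma u}$. Let $m$ be a power of two with $|\Sigma|<m\le2|\Sigma|$. From a Hadamard matrix, choose vectors $w_a\in\{\pm1\}^m$, for $a\in\Sigma$, that are orthogonal to each other and to the all-ones vector.

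The nodes are the pairs $(p,j)$, where $p$ is a vertex and $j\in[m]$. For a coalition with indicator vector $z$, define
$$L_{p,a}=\frac2m\sum_{j}w_a(j)z_{p,j}=\frac1m\sum_jw_a(j)(2z_{p,j}-1),\qquad v=\mathbb E_{e=pq}\sum_aL_{p,a}^2\,L_{q,\pi_e(a)}^2.$$
This is a non-negative valuation function of degree at most four. Each node lies in $2^{O(u)}$ terms, and $W(v)\le16|\Sigma|$.

Bessel's inequality gives $\sum_aL_{p,a}^2\le1$, so $\|v\|\le\mathrm{val}$ by (3). If the formula is unsatisfiable, Lemma 1 therefore gives $\mathrm{OPT}(v)\le16\delta$. If a labelling $\sigma$ satisfies all edges, then the coalition $\{(p,j):w_{\sigma(p)}(j)=1\}$ has $L_{p,\sigma(p)}=1$ for all $p$. In that case $\mathrm{OPT}(v)\ge1$.

Apply Lemma 8 with $\eta=\delta/(128|\Sigma|)$, taking $h$ to be the largest number of vertices in a member of $\mathcal H$. Every member has a 2-connected subgraph with between $5$ and $h$ vertices, so $G'$ is $\mathcal H$–free. The new optimum is at least $1-\delta$ in the satisfiable case, and at most $17\delta$ otherwise.

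For constant $u$ the reduction is deterministic and polynomial, which proves the first statement. For the second, take $\varepsilon<1$ and $u=\lceil\log^{1/\varepsilon}s\rceil$. The reduction is now randomised and quasi-polynomial. The number $n$ of nodes of $G'$ satisfies $\log n=O(u\log s)=O(u^{1+\varepsilon})$. Thus $\log^{1-\varepsilon}n=o(u)$, while the gap is $2^{\Omega(u)}$. □

### 6.2 Edge Sum Functions

The next two lemmas supply the remaining parts of Theorem 1.

**Lemma 10** *If $\mathcal H$ is finite and $\beta(\mathcal H)\ge3$, then the edge sum problem over $\mathcal H$–free graphs is NP–hard to approximate within any constant.*

**Proof :** For every constant there is a $\Delta$ such that estimating the independence number of graphs of maximum degree $\Delta$ within that constant is NP–hard (Alon, Feige, Wigderson, & Zuckerman, 1995). Let $F$ be such a graph, with $n$ vertices and independence number $\alpha\ge n/(\Delta+1)$. We modify a reduction of Bachrach et al. (2013) so that its degrees stay bounded.

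Add $n$ new nodes, and join them to $V(F)$ by a $D$-regular bipartite expander, possibly with parallel edges. For a constant $D$, we can construct it so that any $S\subseteq V(F)$ and any set $U$ of new nodes are joined by at most
$$D\Big(\frac{|S||U|}{n}+\frac{\sqrt{|S||U|}}{\Delta+1}\Big)$$
edges (Hoory, Linial, & Wigderson, 2006). Give each expander edge weight $1/D$, adding the weights of parallel edges, and give each edge of $F$ weight $-2$.

A maximum independent set together with all the new nodes has value $\alpha$. Conversely, no coalition of an optimal structure contains an edge of $F$, since isolating one of its ends would be an improvement. So each coalition has at most $\alpha$ vertices of $F$. Summing the displayed bound over the coalitions, we obtain
$$\alpha\le\mathrm{OPT}(v)\le\alpha+\frac n{\Delta+1}\le2\alpha.$$

As $W(v)=O(n)=O(\alpha)$, Lemma 8 with a small constant $\eta$ gives an edge sum instance whose optimum lies between $\alpha/2$ and $3\alpha$. Its graph has no cycle of length at most $h$. Every member of $\mathcal H$ contains a cycle, so the graph is $\mathcal H$–free for large $h$. □

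**Lemma 11** *Let $\mathcal H$ be finite and contain no member of $\mathcal S$. Unless* P = NP*, there is no PTAS over $\mathcal H$–free graphs for edge sum functions, or for monotone IDM functions.*

**Proof :** It is NP–hard to estimate the maximum cut of a cubic graph $F$ within some constant factor (Alimonti & Kann, 2000). Let $F$ have $m$ edges. Add two nodes $e^+,e^-$ for each edge $e$, and join each of them to both ends of $e$ with weight $1$. Give the edges of $F$ weight $-7$. Also join $e^+$ to $f^-$ with weight $-7$ whenever $e\cap f\ne\emptyset$.

No node has more than six positive edges, so no coalition of an optimal structure contains a negative edge. Each node $e^\pm$ is then in a coalition with at most one end of $e$. Moreover, the nodes $e^\pm$ that are adjacent to a vertex $i$ and lie in its coalition all have the same sign. Give $i$ this sign, or an arbitrary sign if there are no such nodes. The pair $e^+,e^-$ collects weight two only if the ends of $e$ have different signs.

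Conversely, given signs, start from singletons and attach each of $e^+,e^-$ to an end of $e$ with the same sign, if there is one. Hence the optimum is $m+\mathrm{maxcut}(F)$.

Let $h$ bound the numbers of vertices of the members of $\mathcal H$. Replace each node by a tree of constant size and maximum degree at most three, with one leaf for each incident edge. Choose the trees so that their vertices of degree other than two are at distance at least $h$ from each other. Attach the original edges to the leaves. Every subgraph with at most $h$ nodes now belongs to $\mathcal S$, so the graph is $\mathcal H$–free.

Give the tree edges weight $64$. The original edges at a tree have total absolute weight at most $63$. If a tree is split between coalitions, making it a coalition of its own is therefore an improvement. So the optimum is $\mathrm{maxcut}(F)$ plus a known quantity of size $O(m)$. Since $\mathrm{maxcut}(F)\ge m/2$, a PTAS would estimate it arbitrarily well.

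Finally, give each node a singleton coefficient equal to the total absolute weight of its edges. This makes the function monotone, and adds the same $O(m)$ to the value of every structure. □

**Proof of Theorem 1 :** If $\mathcal H$ contains a member of $\mathcal S$, the treewidth is bounded, and Corollary 1 of Voice et al. (2012) applies. Otherwise, Lemma 11 excludes a PTAS for all three kinds of function, because monotone functions are non-negative. Part (a) follows from Lemmas 3, 7 and 10. Part (b) follows from Lemma 6 and Theorem 2. Part (c) follows from Lemma 1. □

### 6.3 Monotone Functions

To match Lemma 1, we need instances in which about $d^2$ disjoint coalitions can all be valuable, but are hard to find. We use the following polynomial, which is an integral of the Jackson kernel.

**Lemma 12** *Let $j\ge2$ and $k=j^2$. There is a rational polynomial $\phi$ of degree less than $2j$ such that $\phi(0)=0$, $\phi(1/4)\ge1/28$, and $0\le\phi'(s)\le\min(1,s^{-2})$ on $(0,k]$. In particular, $\phi(s)\le\min(s,2)$ and $s\phi'(s)\le1$ on $[0,k]$.*

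**Proof :** The function $(\sin j\vartheta/\sin\vartheta)^2$ is an integer polynomial of degree $j-1$ in $\sin^2\vartheta$. So we may define $\phi$ by $\phi(0)=0$ and
$$\phi'(k\sin^2\vartheta)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^4,\qquad0<\vartheta\le\pi/2.$$
The bounds on $\phi'$ follow from $|\sin j\vartheta|\le\min(j\sin\vartheta,1)$. If $k\sin^2\vartheta\le1/4$, then $j\vartheta\le\pi/4$, and so $\sin j\vartheta\ge\frac2\pi j\sin\vartheta$. Thus $\phi'\ge(2/\pi)^4>1/7$ on $[0,1/4]$. □

**Proof of Theorem 3 :** Only the hardness remains to be shown. Fix a large $j$, and let $k=j^2$. It is NP–hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le k^{-2}$ for label cover instances with $|\Sigma|=k^{O(1)}$. Put $m=\lceil\log_2(2k^2|\Sigma|)\rceil=O(\log j)$.

As in the partition systems of Feige (1998), the nodes are the pairs $(p,\xi)$ with $\xi\in[k]^\Sigma$. For $z\in[0,1]^N$, let $\mu_p$ be the average of $z_{p,\xi}$ over all $\xi$, and let $\mu_{p,a,i}$ be its average over the $\xi$ with $\xi_a=i$. Put $\delta_{p,a,i}=\mu_{p,a,i}-\mu_p$. The functions $\xi\mapsto\delta_{p,a,\xi_a}$ are the projections of $\xi\mapsto z_{p,\xi}$ onto mutually orthogonal subspaces. Therefore
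$$\sum_{a,i}\delta_{p,a,i}^2\le k\mu_p.\tag{4}$$
For an edge $e=pq$, let
$$Y_e=\sum_{a,i}\delta_{p,a,i}^2\;\mu_{p,a,i}^m\;\mu_{q,\pi_e(a),i}^m,$$
which lies in $[0,k]$ by (4). Define $v$ on indicator vectors by
$$v=\mathbb E_{e=pq}\Big[(1-\mu_p)^m\phi(Y_e)+(2m+5)\mu_p\Big].\tag{5}$$
This is a valuation function of degree at most $d=O(j\log j)$. For fixed $j$, the expression in brackets is one of finitely many polynomials, up to renaming the variables. So $v$ can be written down in polynomial time, and $W(v)$ is bounded by a constant.

*Monotonicity.* We show that the expression in brackets is non-decreasing on $[0,1]^N$. This is clear for the variables of $q$. Let a dot denote $k^{|\Sigma|}$ times the derivative with respect to one variable of $p$. Then
$$\dot\mu_p=1,\qquad\dot\mu_{p,a,i}\in\{0,k\},\qquad\dot\delta_{p,a,i}\in\{-1,k-1\}.$$
By continuity we may assume that $\mu_p<1$. The summand $S$ of $Y_e$ with index $(a,i)$ satisfies
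$$\dot S\ge2\,\delta_{p,a,i}\,\dot\delta_{p,a,i}\;\mu_{p,a,i}^m\;\mu_{q,\pi_e(a),i}^m.$$
If $\delta_{p,a,i}\ge(1-\mu_p)/2$, this is at least $-4S/(1-\mu_p)$. Otherwise $\mu_{p,a,i}\le(1+\mu_p)/2$, and it is at least $-2k((1+\mu_p)/2)^m$. Summing over the $k|\Sigma|$ indices gives
$$(1-\mu_p)^m\,\dot Y_e\ge-4Y_e-2k^2|\Sigma|2^{-m}\ge-4Y_e-1.$$
By Lemma 12, the dotted derivative of $(1-\mu_p)^m\phi(Y_e)$ is thus at least
$$-2m-\phi'(Y_e)(4Y_e+1)\ge-2m-5.$$
The linear part of (5) compensates for this, so $v$ is monotone.

*The case $\mathrm{val}=1$.* Let $\sigma$ satisfy all edges, and let $C_i=\{(p,\xi):\xi_{\sigma(p)}=i\}$ for $i\in[k]$. These coalitions partition $N$. For each of them, $\mu_p=1/k$ and $Y_e\ge(1-1/k)^2\ge1/4$. Hence, for large $j$,
$$\mathrm{OPT}(v)\ge k(1-1/k)^m/28\ge k/56.$$

*The case $\mathrm{val}\le k^{-2}$.* Let $\mathcal C$ be any structure. The linear part of (5) contributes $2m+5$ in total. To bound the other part, fix $e=pq$. At most three coalitions have $\mu_q>1/4$, and together they contribute at most $6$.

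For any other coalition and any $b,i$, either $\mu_{q,b,i}\le1/2$ or $\delta_{q,b,i}\ge1/4$. So $\mu_{q,b,i}^m\le2^{-m}+16\delta_{q,b,i}^2$. By (4), such a coalition contributes at most
$$Y_e\le2^{-m}k\mu_p+16\sum_{a,i}\delta_{p,a,i}^2\,\delta_{q,\pi_e(a),i}^2.$$
Put $\theta_p(a)=\frac1k\sum_{C\in\mathcal C}\sum_i\delta_{p,a,i}(C)^2$. By (4), $\sum_a\theta_p(a)\le1$. The last display, summed over the coalitions, is at most
$$1+16k^2\sum_a\theta_p(a)\,\theta_q(\pi_e(a)).$$
By (3), its average over $e$ is at most $17$. Altogether, $\mathrm{OPT}(v)\le2m+28$.

Now apply Lemma 9, with a constant $\eta$ for which the optimum changes by at most one. We obtain a gap of $\Omega(j^2/\log j)$ over graphs of clique number $O(j\log j)$. Given $\omega$, we may take $j=\Omega(\omega/\log\omega)$, and the gap is then $\Omega(\omega^2/\log^3\omega)$. □

## 7. Related Work

The related literature falls into three groups: coalition formation, polynomial optimisation, and algorithms for restricted graph classes.

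The closest work is that of Bachrach et al. (2013), on edge sum functions. They give constant factor approximations over planar, minor–free and bounded degree graphs, and prove strong inapproximability over general graphs. They also ask whether planar graphs admit a PTAS, which Theorem 4 answers. The edge sum problem is the same as welfare maximisation in symmetric additively separable hedonic games. There, Bullinger, Chatziafratis, Methuku, Shahkar and Zeng (2025) prove hardness within $n^{1-\varepsilon}$ for weights in $\{-1,0,1\}$, and give an $O(\log n)$-approximation when the total weight is non-negative. Constant factors are known for maximising agreements in correlation clustering (Swamy, 2004), which is a particular non-negative function of degree two. Valuations of higher degree have been studied in combinatorial auctions, notably with non-negative coefficients (Abraham, Babaioff, Dughmi, & Roughgarden, 2012). Our functions may have coefficients of both signs, and the cancellation between them is the main difficulty.

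In polynomial optimisation, constant factor guarantees relative to the range of a quadratic go back to Nesterov (1998). Lemma 2 is a short consequence of the result of Alon and Naor (2006). The influence of the underlying graph on quadratic forms was studied by Alon, Makarychev, Makarychev and Naor (2006). Maximising a non-negative quartic without a graph restriction includes computing the $\infty\to4$ norm of a matrix, and the hardness of such norms was studied by Bhaskara and Vijayaraghavan (2011). Our contribution here is the degree reduction of Section 4 and the matching hardness, which together identify the forbidden subgraphs that remove the difficulty of higher degrees.

Johnson et al. (2022) give a general framework in which $\mathcal S$ separates easy from hard cases of exact problems over $\mathcal H$–free graphs. Lemma 11 follows that pattern, while the thresholds in terms of $\beta$ lie within its hard side. The deletion scheme of Section 5 is standard (Baker, 1994; Dvořák & Lahiri, 2021), and the new ingredient that it needs for IDM functions is Lemma 5. The random construction in Lemma 8 is a weighted version of the high girth reduction of Feder and Vardi (1998). The clique count in Lemma 9 adapts the codegree argument for quasi-random graphs (Chung, Graham, & Wilson, 1989).

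## 8. Conclusions

For non-negative IDM functions, the existence of a constant factor approximation over a class with finitely many forbidden subgraphs is decided, assuming P ≠ NP, by the sizes of their blocks. The threshold is four, compared with two for edge sum functions. For monotone functions, the best factor is quadratic in the clique number, up to logarithmic terms. Over minor–free graphs, all three kinds of function admit approximation schemes.

Several quantitative questions remain. The ratio of Algorithm 1 is triply exponential in $O(t\log t)$, where $t=|V(H)|$, and we do not know its correct order. The two bounds in Theorem 3 differ by a factor of order $\log^3\omega$. Finally, our hardness results require $\mathcal H$ to be finite, so the classification of arbitrary subgraph-closed classes remains open.

## Appendix A

Both proofs replace $N$ by $N\times[M]$. For $C\subseteq N\times[M]$, let $z^C_i$ be the fraction of the copies of $i$ that lie in $C$. Let $\tilde v(z)=\sum_Tc_T\prod_{i\in T}z_i$. This is the expected value of a random coalition containing each $i$ independently with probability $z_i$. So $\tilde v$ is non-negative, or monotone, on $[0,1]^N$ whenever $v$ is. Moreover,
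$$\max_{\mathcal C}\sum_{C\in\mathcal C}\tilde v(z^C)=\mathrm{OPT}(v),\tag{6}$$
where $\mathcal C$ ranges over the structures over $N\times[M]$. Indeed, the sum is the expected value of the structure over $N$ obtained by choosing one copy of each node independently at random. Equality is attained by keeping all copies of each node together.

**Proof of Lemma 8 :** After decreasing $\eta$ by at most half, we may assume that $1/\eta$ is an integer. Put $c=16\Delta^2$.

*Step 1: a sparse template.* We find integers $D,M\le(2c/\eta)^{O(h)}$ and a set of tuples $E_A\subseteq[M]^A$ for each $A\subseteq[c]$ with $2\le|A|\le4$. They will have two properties. First, for all sets $Z_a\subseteq[M]$, $a\in A$, with densities $z_a=|Z_a|/M$,
$$\Big|\frac{|E_A\cap\prod_aZ_a|}{DM}-\prod_az_a\Big|\le\eta\sum_az_a.\tag{7}$$
Second, the incidence graph that joins every tuple $e\in E_A$ to the points $(a,e_a)$, for $a\in A$, has no cycle of length at most $2h$.

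For each $A$, sample $DM$ independent uniform tuples. Fix sets $Z_a$ of total size $s\ge1$, and put $\zeta=s/M$. The number $X$ of sampled tuples in $\prod_aZ_a$ is binomial, with mean
$$\mu=DM\prod_az_a\le Ds\zeta.$$
Call the sets *bad* if $|X-\mu|>b$, where $b=\eta Ds/2$.

If $\zeta\le\eta^2/36$, then $\mu<b$, so badness requires $X>b$. By the Chernoff bound, its probability is at most
$$(\mathrm e\mu/b)^b\le(2\mathrm e\zeta/\eta)^b\le\zeta^{\eta Ds/4}.$$
If $\zeta>\eta^2/36$, Hoeffding's inequality bounds the probability by $2\exp(-\eta^4Ds/72)$.

There are at most $(4\mathrm e/\zeta)^s$ choices of sets of total size $s$. Take $D=\lceil D_0\,\eta^{-4}\ln(2c/\eta)\rceil$, for a large absolute constant $D_0$. For given $A$ and $s$, some choice is then bad with probability at most $(20c^4)^{-s}$. So, with probability at least $9/10$, no choice at all is bad.

The expected number of cycles of length $2j$ in the incidence graph is at most
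$$(c^4DM)^j(cM)^jM^{-2j}=(c^5D)^j.$$
With probability at least $9/10$, there are therefore at most $B=10h(c^5D)^h$ cycles of length at most $2h$. Take $M=2B/\eta^2$, and delete a tuple from each such cycle.

Deletion preserves the upper bound in (7). The lower bound is trivial if $\zeta\le\eta$, because then $\prod_az_a\le\eta\zeta$. If $\zeta>\eta$, we have deleted at most $B\le b$ tuples, so the total error is at most $2b=\eta\zeta DM$. This proves (7). For fixed $\Delta$ and $\eta$, the template is a fixed finite object and no randomness is needed.

*Step 2: the new function.* Colour $N$ greedily with $c$ colours, so that the colouring $\mathrm{col}$ is injective on $T\cup T'$ whenever the terms $T,T'$ intersect or coincide. For each term $T$ with $|T|\ge2$ and each $e\in E_{\mathrm{col}(T)}$, create the *lifted term*
$$\{(i,e_{\mathrm{col}(i)}):i\in T\},$$
with coefficient $c_T/(DM)$. Give each copy of $i$ the singleton coefficient $c_{\{i\}}/M$. Call the resulting function $v_0$, and let $G'$ join two nodes if they lie in a common lifted term. By (7),
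$$|v_0(C)-\tilde v(z^C)|\le\lambda(C):=\eta\sum_T|c_T|\sum_{i\in T}z^C_i.$$
The function $\lambda$ is additive, and its value on the whole node set is at most $4\eta W(v)$.

In the edge sum case, take $v'=v_0$. In the non-negative case, take $v'=v_0+\lambda$, so that $v'(C)\ge\tilde v(z^C)\ge0$. In both cases $v'$ is IDM over $G'$, and (6) gives (i).

*Step 3: short cycles.* Consider the incidence graph between nodes and lifted terms. Map the node $(i,x)$ to the point $(\mathrm{col}(i),x)$, and map each lifted term to its tuple. This is a homomorphism to the incidence graph of the template. It is injective on every neighbourhood, because the colours within a term are distinct, and distinct terms containing $i$ have distinct colour sets. The image of a cycle is thus a closed walk that never reverses, and such a walk contains a cycle. Hence the new incidence graph also has no cycle of length at most $2h$.

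In particular, each edge of $G'$ lies in exactly one lifted term. Suppose that a cycle of $G'$ of length at most $h$ uses edges from different lifted terms. Replace each maximal run of edges from one term by the two-step path through that term. We obtain a closed walk of length at most $2h$ in the incidence graph that never reverses, which is impossible.

Any two edges of a 2-connected graph lie on a common cycle. So a 2-connected subgraph of $G'$ with at most $h$ nodes lies within one lifted term. This proves (ii). □

**Proof of Lemma 9 :** Let $M$ be a large $(2d)$th power, and let $\Gamma$ be a random graph on $[M]$ with edge probability $\tau=M^{-1/(2d)}$. For $Q\subseteq[M]$, let $U_Q$ be its common neighbourhood, with $U_\emptyset=[M]$. Asymptotic notation refers to $M\to\infty$, and is uniform over all the sets involved.

The expected number of cliques of size $4d+2$ tends to zero. Since $\tau^dM=\sqrt M$, the Chernoff bound shows that, with probability tending to one,
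$$|U_Q|=(1+o(1))\,\tau^{|Q|}M\qquad\text{for all }|Q|\le d.\tag{8}$$
Fix a graph $\Gamma$ of clique number at most $4d+1$ that satisfies (8).

We claim that, if $|Q|+s\le d$ and $Z_1,\dots,Z_s\subseteq U=U_Q$, then the number of tuples in $Z_1\times\dots\times Z_s$ with pairwise adjacent entries is
$$\tau^{\binom s2}\Big(\prod_{a=1}^s|Z_a|+o(|U|^s)\Big).\tag{9}$$
This is clear for $s\le1$. For $s\ge2$ and $Z\subseteq U$, expanding the square gives
$$\sum_{x\in U}\big(|Z\cap U_{\{x\}}|-\tau|Z|\big)^2=\sum_{y,y'\in Z}\big(|U_{Q\cup\{y,y'\}}|-\tau|U_{Q\cup\{y\}}|-\tau|U_{Q\cup\{y'\}}|+\tau^2|U|\big).$$
By (8), each summand with $y\ne y'$ is $o(\tau^2|U|)$, and each summand with $y=y'$ is $O(\tau|U|)$. As $\tau|U|\to\infty$, the total is $o(\tau^2|U|^3)$. So all but $o(|U|)$ of the points $x\in U$ satisfy
$$|Z_a\cap U_{\{x\}}|=\tau|Z_a|+o(\tau|U|)\qquad\text{for every }a.$$
For the exceptional points, these sizes are $O(\tau|U|)$ by (8). Apply the claim inductively to $Q\cup\{x\}$ and the sets $Z_a\cap U_{\{x\}}$ with $a\ge2$. Summing over $x\in Z_1$ proves (9).

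Now join $(i,x)$ to $(i',x')$ whenever $x$ and $x'$ are adjacent in $\Gamma$. This graph has clique number at most $4d+1$. For each term $T$, of size $s$, and each tuple $(x_i)_{i\in T}$ with pairwise adjacent entries, give the clique $\{(i,x_i):i\in T\}$ the coefficient
$$c_T\big/\big(M^s\tau^{\binom s2}\big).$$
Call the resulting function $v_0$. Choose a positive rational $\eta'\le\eta/(3d^2)$, and fix $M$ large enough in terms of $d$ and $\eta'$. Then $\Gamma$ is a fixed graph, so the construction takes polynomial time.

By (9) with $Q=\emptyset$, the function $C\mapsto v_0(C)-\tilde v(z^C)$ has absolute value at most $\eta'W(v)$. It has degree at most $d$ and vanishes at $\emptyset$. Applying Lemma 1 to it and using (6), we obtain
$$|\mathrm{OPT}(v_0)-\mathrm{OPT}(v)|\le2d^2\eta'W(v).$$

Next, let $(i,x)\notin C$. For each node $j$, let $z'_j$ be the fraction of the points $y\in U_{\{x\}}$ with $(j,y)\in C$. By (8) and (9) with $Q=\{x\}$,
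$$v_0(C\cup\{(i,x)\})-v_0(C)\ge\frac1M\Big(\frac{\partial\tilde v}{\partial z_i}(z')-\eta'\sum_{T\ni i}|c_T|\Big).$$
The derivative is non-negative, because $v$ is monotone. So adding $\eta'\sum_{T\ni i}|c_T|/M$ to the singleton coefficient of each copy of $i$ yields a monotone function $v'$. This raises the value of every structure by at most $d\eta'W(v)$. The total change in the optimum is thus at most $3d^2\eta'W(v)\le\eta W(v)$. □
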